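# Marginal Analysis of Count Time Series with Observations Missing Not at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual diagnostics for the marginal distribution of an incomplete count time series require gaps that are independent of the counts. Here, the probability of losing a count may depend in an unknown way on that count and on the whole past, observed or not. It is only assumed to be at most some $\gamma<1$. Every stationary Markov count process is shown to have a critical level $\gamma^\ast$. Below it, the law of the process is identified and can be estimated consistently without a parametric model. Above it, even the marginal distribution is not identified. The critical level equals $|\rho|^n$ for the binomial AR(1) process and $0$ for INAR(1) processes with negative binomial innovations. By contrast, Poisson INAR($p$) and INARCH($p$) processes are identified, among all Markov processes of finite order, for every $\gamma<1$. For INAR(1) processes with unknown light-tailed innovations, the minimax rate for the $k$th factorial moment changes from $T^{-1/2}$ to a smaller power of $T$, and then to a power of $\log T$, as $k$ grows. In the first regime, asymptotically exact dispersion and skewness tests are obtained.

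## 1 Introduction

A count time series takes its values in $\mathbb N_0=\{0,1,\ldots\}$. Its basic model is the INAR(1) recursion of McKenzie (1985),
$$X_t=\rho\circ X_{t-1}+\epsilon_t,\qquad 0<\rho<1, \tag{1.1}$$
where $\rho\circ X$ given $X$ is $\mathrm{Bin}(X,\rho)$ and the innovations $\epsilon_t$ are i.i.d. Poisson innovations give the Poi-INAR(1) process, which has a Poisson marginal distribution. For counts in $\{0,\ldots,n\}$, the counterpart is the BAR(1) process $X_t=\alpha\circ X_{t-1}+\beta\circ(n-X_{t-1})$, with $\alpha,\beta\in(0,1)$ and $\rho=\alpha-\beta$. Such models are commonly checked through dispersion and skewness indices, see Schweer and Weiß (2014) and Weiß (2018).

Nik (2024) derived the asymptotics of these indices for incomplete series. He used the amplitude modulation of Parzen (1963), with observation indicators independent of the counts. In the terminology of Rubin (1976), the data are then missing completely at random (MCAR). Other types of missingness and higher-order autoregressions were left as open problems. The restriction matters. If the zeros of a Poi-INAR(1) process with mean $\mu$ go unrecorded with probability $\gamma$, the sample dispersion index converges to $1+\mu-\mu/(1-\gamma e^{-\mu})<1$. The correct model is then rejected with probability tending to one. So the first question is whether the data can distinguish a wrong marginal model from selective recording at all.

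Existing work on data missing not at random (MNAR) usually imposes structure on the mechanism. Xiong et al. (2020) treat INAR(1) processes by semiparametric imputation with an auxiliary variable. Shadow-variable and self-censoring models exclude certain variables from the response probabilities (D'Haultfœuille, 2010; Li et al., 2023; Díaz, 2026). Wu et al. (2026) identify a state-space model with logistic missingness. For Markov processes sampled at random times, the times are taken to be independent of the process (Barsotti et al., 2014; Chorowski and Trabs, 2016) or to have a modelled intensity (Duffie and Glynn, 2004). Closest to our setting is the realisable contamination model of Ma et al. (2024), where the response probability is an arbitrary function of the value within known bounds. For i.i.d. data, they show that a Gaussian mean can be estimated at a logarithmic rate, whereas a non-vanishing error remains in nonparametric classes.

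In this article, we study a sequential version of that model, in which the response probability may also depend on the entire past. We show that serial dependence can restore full nonparametric identification, and we determine the level of missingness up to which it does so. To our knowledge, no such characterisation was available before.

Section 2 describes the count models. Section 3 introduces the missingness mechanism and the inequality on which identification rests. Section 4 establishes the critical level, computes it for the standard models, and gives a model-free estimator. Section 5 derives minimax rates, and Section 6 the dispersion and skewness tests. Section 7 concludes. The proofs are collected in the Appendix.

## 2 On Markov count models

Let $(X_t)_{t\ge0}$ be a stationary Markov chain with transition matrix $P$ and marginal distribution $\pi$, irreducible on the support $S\subseteq\mathbb N_0$ of $\pi$. For a Markov process of order $p$, the same convention applies to $Z_t=(X_t,\ldots,X_{t-p+1})$.

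Measures are row vectors, $P^g(x)$ is row $x$ of $P^g$, and $\|\cdot\|$ is the $\ell^1$-norm. Absolute values, positive parts and inequalities are understood entrywise. The factorial moments are $\mu_{(k)}=\mathbb E[(X_t)_{(k)}]$, where $x_{(k)}=x(x-1)\cdots(x-k+1)$, and $\mu=\mu_{(1)}$.

**Definition 2.1.** The process is an *entire branching autoregression* of order $p$ if
$$\mathbb E\big[z^{X_t}\mid X_{t-1},X_{t-2},\ldots\big]=h(z)\prod_{j=1}^p f_j(z)^{X_{t-j}},$$
where the probability generating functions (pgfs) $h,f_1,\ldots,f_p$ are entire and some $f_j$ is not constant.

This class contains the INAR($p$) processes of Du and Li (1991) with Poisson, Hermite, Neyman type A or bounded innovations. It also contains the Poisson INARCH($p$) processes (Ferland et al., 2006).

For an INAR(1) process, let $\varphi$ be the innovation distribution and $h$ its pgf. Then $X_t$ is distributed as a sum of independent terms $\sum_{j\ge0}\rho^j\circ\epsilon_j$. If $h$ is entire,
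$$\Pi(s):=\mathbb E[(1+s)^{X_t}]=\sum_{k\ge0}\mu_{(k)}\frac{s^k}{k!}=\prod_{j\ge0}h(1+\rho^js). \tag{2.1}$$
Define $u_0=1,u_1,\ldots$ by $1/\Pi(s)=\sum_k u_ks^k/k!$. Then $\mu_{(k)}$ equals $-u_k$ plus a polynomial in $u_1,\ldots,u_{k-1}$.

**Proposition 2.2.** *Let $e_k(x;u)=\sum_{j=0}^k\binom kj u_j\,x_{(k-j)}$. Then $\mathbb E[e_k(X_t;u)\mid X_{t-1}]=\rho^ke_k(X_{t-1};u)$.*

This standard fact follows by comparing coefficients in $\mathbb E[(1+s)^{X_t}\mid X_{t-1}]/\Pi(s)=(1+\rho s)^{X_{t-1}}/\Pi(\rho s)$.

## 3 Count time series with informative missingness

Let $O_t=1$ if $X_t$ is observed and $O_t=0$ otherwise. The data are $Y_0,\ldots,Y_T$, where $Y_t=X_t$ if $O_t=1$ and $Y_t=\mathrm{NA}$ otherwise. With $\mathcal F_t=\sigma(X_s,O_s:s\le t)$ and a *level* $\gamma\in(0,1)$, we assume for all $t\ge 0$:

- **(A)** $\mathbb P(X_{t+1}=y\mid\mathcal F_t)=P(X_t,y)$;
- **(B)** $\mathbb P(O_t=0\mid\mathcal F_{t-1},X_t)\le\gamma$.

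Condition (A) says that the mechanism neither anticipates nor influences future counts. For order $p$, it is required of $(Z_t)$. Condition (B) is a positivity condition. The mechanism may be non-stationary, and it may use counts that were themselves lost. The Markov MCAR mechanism of Nik (2024) is a special case.

By factorising the joint distribution, we may and do assume that
$$O_t=\mathbb 1\{V_t>\psi_t(X_0,\ldots,X_t,O_0,\ldots,O_{t-1})\},\qquad 0\le\psi_t\le\gamma,$$
where the $V_t$ are i.i.d. uniform on $(0,1)$ and independent of $X=(X_t)$. In particular, for every finite set $A$ of times,
$$\mathbb P(O_t=0\text{ for all }t\in A\mid X)\le\gamma^{|A|}. \tag{3.1}$$

The law of $(Y_t)$ determines the *gap kernel*
$$Q_g(x,y)=\mathbb P(O_1=\cdots=O_{g-1}=0,\ Y_g=y\mid Y_0=x),\qquad g\ge1.$$
The hidden masses $\alpha_g(x,y)=\mathbb P(O_1=\cdots=O_g=0,\,X_g=y\mid Y_0=x)$ satisfy
$$\alpha_0=I,\qquad \alpha_g=\alpha_{g-1}P-Q_g,\qquad 0\le\alpha_g\le\gamma\,\alpha_{g-1}P. \tag{3.2}$$
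We call any sequence $Q=(Q_g)$ *admissible for $P$* if (3.2) holds. This is a convex condition on each row separately. The renewal matrices of $Q$ are
$$U_0=I,\qquad U_g=\sum_{j=1}^gQ_jU_{g-j}. \tag{3.3}$$

**Lemma 3.1.** *If $Q$ is admissible for $P$, then for all $g\ge0$,*

*(i) $(1-\gamma)P^g\le U_g\le P^g$ and $\alpha_g\le\gamma^gP^g$;*

*(ii) $P^g=\sum_{j=0}^gU_j\alpha_{g-j}$;*

*(iii) $|U_{g+1}-PU_g|\le\gamma^{g+1}P^{g+1}$.*

**Proof.** See Appendix A.1.

Part (iii) is the key. The matrices $U_g$ are observable, and they solve the backward equation of the unknown $P$ up to an exponentially small relative error. This holds in every entry, however improbable, and however long the memory of the mechanism is.

## 4 The critical level of missingness

**Definition 4.1.** The *critical level* $\gamma^\ast(P)$ is the infimum of all $\theta\in(0,1)$ for which there are $x\in S$, a signed measure $m\ne0$ and $C<\infty$ with
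$$|mP^g|\le C\,\theta^g\,P^{g+1}(x)\qquad\text{for all }g\ge0. \tag{4.1}$$
If there is no such $\theta$, we put $\gamma^\ast(P)=1$.

With $m(y)=f(y)P(x,y)$, condition (4.1) reads $|\mathbb E[f(X_1)\mid X_0=x,X_{g+1}]|\le C\theta^g$. Thus $\gamma^\ast$ is the fastest rate at which the chain can uniformly forget a bounded function of one transition. It depends on $P$ alone.

**Theorem 4.2.**

*(i) Let $\gamma<\gamma^\ast(P)$, and let $(X_t,O_t)$ satisfy (A) and (B). If another stationary Markov chain, with a mechanism satisfying (A) and (B), produces the same law of $(Y_t)$, then it has transition matrix $P$ and marginal distribution $\pi$.*

*(ii) Let $\gamma^\ast(P)<\gamma_0<\gamma$, and delete each $X_t$ independently with probability $\gamma_0$. The resulting law of $(Y_t)$ is also produced by a stationary Markov chain with marginal distribution $\pi'\ne\pi$, under a stationary mechanism satisfying (A) and (B).*

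**Proof.** See Appendices A.2 and A.3.

For non-degenerate i.i.d. counts, $\gamma^\ast=0$. For the standard time series models, the critical level is as follows.

**Theorem 4.3.**

*(i) If $2\le|S|<\infty$ and all entries of $P$ are positive, then $\gamma^\ast$ is the smallest modulus of an eigenvalue of $P$. For the BAR(1) process, $\gamma^\ast=|\rho|^n$.*

*(ii) For an INAR(1) process with $\varphi>0$ and $\sup_{y\ge1}\varphi(y-1)/\varphi(y)<\infty$, we have $\gamma^\ast=0$. This covers negative binomial innovations.*

*(iii) For an entire branching autoregression of order one, $\gamma^\ast=1$. This covers the Poi-INAR(1) and Poisson INARCH(1) processes.*

**Proof.** See Appendix A.2.

For unbounded counts, the spectrum therefore does not determine the critical level. INAR(1) processes with Poisson and with negative binomial innovations share the eigenvalues $\rho^k\to0$, yet they lie at opposite extremes. In the Poisson case, very large counts build up gradually and so retain information about the remote past. This property extends to every order.

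**Theorem 4.4.** *Let $(X_t)$ be an entire branching autoregression of any order, and let $(X'_t)$ be any stationary Markov count process of finite order. Let each be observed through a mechanism satisfying (A) and (B) at some level below one. If the observed processes have the same law, then so have $(X_t)$ and $(X'_t)$.*

**Proof.** See Appendix A.2.

Lemma 3.1 also gives an estimator for first-order chains. Let $J=\lceil\log T\rceil$ and $T'=T-J+1$. Let $N_x$ be the number of times $t\le T-J$ with $Y_t=x$, and put $\hat\nu(x)=N_x/T'$. For $g\le J$, let $\hat Q_g(x,y)$ be the proportion of these times after which the next observation comes $g$ steps later and equals $y$. It is zero if $N_x=0$. Compute $\hat U_g$ from (3.3), and set
$$L_x(v)=\sum_{g=0}^{J-1}2^{-g}\Big\|\Big(\big|v\hat U_g-\hat U_{g+1}(x)\big|-\frac{\gamma^{g+1}}{1-\gamma}\hat U_{g+1}(x)\Big)_+\Big\|. \tag{4.2}$$
Let $\hat P(x)$ minimise $L_x$ over the sub-probability vectors on the set of observed values. Let $\hat\pi$ minimise
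$$\|v\hat P-v\|+\big\|\big(v-\hat\nu/(1-\gamma)\big)_+\big\| \tag{4.3}$$
over the probability vectors on that set. Both problems are finite linear programs.

**Theorem 4.5.** *Under (A) and (B) with $\gamma<\gamma^\ast(P)$, we have $\|\hat\pi-\pi\|\to0$ and $\|\hat P(x)-P(x)\|\to0$ in probability, for every $x\in S$.*

**Proof.** See Appendix A.4.

## 5 Optimal rates for the marginal distribution

We now ask how accurately the marginal distribution can be recovered. Fix $0<\rho_0<\rho_1<1$ and $B\ge3$. Let $\mathcal C$ consist of all INAR(1) processes with $\rho\in[\rho_0,\rho_1]$ and
$$B^{-y-1}\le y!\,\varphi(y)\le B^{y+1}\qquad(y\in\mathbb N_0),$$
combined with all mechanisms satisfying (A) and (B). This class of innovations is nonparametric, and it contains any given Poisson distribution once $B$ is large. The rates depend on the single number
$$a=\frac{\log\gamma}{\log\rho_0}.$$

A rate $\lambda_T$ is *attainable* if some estimator has error $O_P(\lambda_T)$ uniformly over $\mathcal C$. It is a *lower bound* if, for some $c>0$ and all large $T$, every estimator has error at least $c\lambda_T$ with probability at least $1/4$ under some member of $\mathcal C$. A rate with both properties is *minimax*.

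**Theorem 5.1.** *Let $k\ge1$.*

*(i) If $k<a/2$, the minimax rate for $\mu_{(k)}$ is $T^{-1/2}$.*

*(ii) If $a/2<k<a$, the minimax rate for $\mu_{(k)}$ is $T^{-(1-k/a)}$.*

*(iii) If $k>a$, the rate $(\log T)^{-b}$ is attainable for $\mu_{(k)}$ for every $b<a$, and it is a lower bound for every $b>a$. The same holds for estimating $\pi$ in the norm $\|\cdot\|$.*

**Proof.** See Appendices A.5 and A.6.

For example, $\rho_0=0.8$ and $\gamma=0.2$ give $a\approx7.2$. Three moments are then estimable at the parametric rate, four more at slower polynomial rates, and all others at a logarithmic rate.

The lower bounds compare a Poi-INAR(1) process with an alternative that has the same $\rho$ and the same first $k-1$ moments. They therefore also limit the power of every dispersion test ($k=2$) and every skewness test ($k=3$) of the Poisson hypothesis.

The rates in (iii) are attained using (4.2). For (i) and (ii), we use eigenfunction estimating equations, as in Kessler and Sørensen (1999), but stop the martingales $\rho^{-jt}e_j(X_t;u)$ at the observation times. Let $t_0<\cdots<t_N\le T$ be these times, and let $G_i=t_i-t_{i-1}$. Define
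$$\begin{aligned}\Psi_{j,i}(r,u)&=r^{-jG_i}e_j(X_{t_i};u)-e_j(X_{t_{i-1}};u),\qquad j=1,\ldots,k,\\ \Psi_{0,i}(r,u)&=\mathbb 1\{X_{t_{i-1}}\ge K\}\,\Psi_{1,i}(r,u).\end{aligned}\tag{5.1}$$
Here $K$ is a fixed number with $K\ge w_0\big(w_0\bar\mu/(1-\gamma)+2\big)$, where $w_0=(1-\gamma/\rho_0)^{-1}$ and $\bar\mu=\sup_{\mathcal C}\mu$.

For given $r$, the equations $\sum_i\Psi_{j,i}=0$, $j=1,\ldots,k$, form a triangular linear system with solution $\hat u(r)$. The equation $\sum_i\Psi_{0,i}=0$ gives a second estimate $\tilde u_1(r)$ of $u_1$. Let $\hat\rho$ minimise $|\hat u_1(r)-\tilde u_1(r)|$ over $[\rho_0,\rho_1]$, and compute $\hat\mu_{(1)},\ldots,\hat\mu_{(k)}$ from $\hat u=\hat u(\hat\rho)$.

## 6 Dispersion and skewness indices

Inserting these moment estimators into
$$I^{\mathrm{Poi}}=\frac{\mu_{(2)}}{\mu}-\mu+1,\qquad I_{\mathrm{Skew}}=\frac{\mu_{(3)}}{\mu_{(2)}\mu}$$
gives corrected indices $\hat I^{\mathrm{Poi}}$ and $\hat I_{\mathrm{Skew}}$. Write $\vartheta=(\rho,u_1,\ldots,u_k)$ and $\Psi_i=(\Psi_{0,i},\ldots,\Psi_{k,i})^\top$, and put
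$$\hat\Gamma=\frac1T\sum_i\frac{\partial\Psi_i}{\partial\vartheta}(\hat\vartheta),\qquad \hat\Sigma=\frac1T\sum_i\Psi_i(\hat\vartheta)\Psi_i(\hat\vartheta)^\top.$$

**Theorem 6.1.** *Let $(X_t,O_t)\in\mathcal C$ be jointly stationary and ergodic, with $\rho_0<\rho<\rho_1$ and $k<a/2$. Then $\hat\Gamma$ and $\hat\Sigma$ converge in probability to nonsingular matrices $\Gamma$ and $\Sigma$, and*
$$\sqrt T(\hat\vartheta-\vartheta)\xrightarrow{\ d\ }\mathcal N\big(0,\Gamma^{-1}\Sigma\,\Gamma^{-\top}\big).$$
*Let $I$ be $I^{\mathrm{Poi}}$ (for $k=2$) or $I_{\mathrm{Skew}}$ (for $k=3$), and let $\hat d$ be its gradient at $\hat\vartheta$. Then*
$$\frac{\sqrt T(\hat I-I)}{(\hat d^\top\hat\Gamma^{-1}\hat\Sigma\,\hat\Gamma^{-\top}\hat d)^{1/2}}\xrightarrow{\ d\ }\mathcal N(0,1).$$

**Proof.** See Appendix A.7.

Setting $I=1$ gives asymptotically exact tests of the Poisson hypothesis under unknown MNAR mechanisms. The dispersion test requires $\gamma<\rho_0^4$, and the skewness test requires $\gamma<\rho_0^6$. If the data happen to be MCAR, the variances have a closed form.

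**Corollary 6.2.** *In addition, let $(X_t)$ be a Poi-INAR(1) process independent of $(O_t)$. Let $\tau=\mathbb E[O_t]$, and let $G$ be the time to the next observation given $O_0=1$. The asymptotic variances of $\hat I^{\mathrm{Poi}}$ and $\hat I_{\mathrm{Skew}}$ are*
$$\frac2T\,\tilde\kappa(2)\quad\text{and}\quad\frac{8\mu\,\tilde\kappa(2)+6\,\tilde\kappa(3)}{T\mu^3},\qquad\text{where}\quad\tilde\kappa(s)=\frac{\mathbb E[\rho^{-2sG}-1]}{\tau\,\big(\mathbb E[\rho^{-sG}-1]\big)^2}.$$

**Proof.** See Appendix A.7.

These are the variance formulas of Nik (2024), with his factor $\kappa(s)$ replaced by $\tilde\kappa(s)$. For complete data, both factors equal $(1+\rho^s)/(1-\rho^s)$.

## 7 Conclusions

Whether selective recording can be told apart from a wrong marginal model depends on one constant of the count process, its critical level. For the Poisson autoregressions, the two can be told apart at every level below one. For INAR(1) processes, low-order moments can even be estimated at the usual rate when the level is moderate, which gives valid dispersion and skewness tests.

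We have not settled the boundary cases $\gamma=\gamma^\ast$ and $k\in\{a/2,a\}$, and the logarithmic rate is determined only up to $o(1)$ in its exponent. The threshold $K$ in (5.1) is chosen for the worst case. Efficient instruments and the finite-sample behaviour of the tests remain to be studied.

## A Proofs and auxiliary results

The positive constants $C$ and $c$ may change from line to line. They never depend on $T$ or on the lags $g$ and $n$.

### A.1 The renewal inequalities

**Proof of Lemma 3.1.** Consider the following *renewal mechanism*. If the last observed value is $x$, it was seen $g$ steps ago, and the current value is $y$, delete the current value when
$$V_t\le\alpha_g(x,y)/(\alpha_{g-1}P)(x,y).$$
Here $0/0=0$, and the ratio is at most $\gamma$ by (3.2). Start with an observation of $X_0=x$. The mechanism has gap kernel $Q$ and restarts at each observation, so $U_g(x,y)=\mathbb P(X_g=y,O_g=1)$.

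The event $V_t>\gamma$ forces an observation and is independent of $X$. This gives (i). Decomposing according to the last observation time in $[0,g]$ gives (ii).

For (iii), we use a coupling of Doeblin's type. Run a second copy $(O'_t)$ with the same $X$ and $V$, but force $O'_1=1$. Then $(PU_g)(x,y)=\mathbb P(X_{g+1}=y,O'_{g+1}=1)$. At the first $t\ge1$ with $V_t>\gamma$, both copies observe, and they agree from then on. So $O_{g+1}\ne O'_{g+1}$ requires $V_1,\ldots,V_{g+1}\le\gamma$. This event has probability $\gamma^{g+1}$ and is independent of $X$. ∎

### A.2 Identification

**Proof of Theorem 4.2 (i).** Let $P'$ be the other transition matrix. By (B), both chains have the state space $\{x:\mathbb P(Y_0=x)>0\}$. They have the same gap kernel, hence the same $U_g$. Lemma 3.1 (i) gives $P'^g\le P^g/(1-\gamma)$.

Fix $x$ and let $m=P'(x)-P(x)$. Lemma 3.1 (iii), applied to both chains, gives $|mU_g|\le C\gamma^gP^{g+1}(x)$. By parts (ii) and (i),
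$$|mP^g|\le\sum_{j=0}^g|mU_j|\,\alpha_{g-j}\le C(g+1)\gamma^gP^{g+1}(x). \tag{A.1}$$
So (4.1) holds for every $\theta>\gamma$. Since $\gamma<\gamma^\ast(P)$, we get $m=0$. Hence $P'=P$, and irreducibility gives $\pi'=\pi$. ∎

**Lemma A.1.** *Let $P$ be the transition matrix of $(Z_t)$ for an entire branching autoregression. If $|mP^g|\le\delta_gP^{g+1}(x)$ for all $g\ge0$, where $\delta_g\to0$, then $m=0$.*

**Proof.** By the branching structure,
$$\mathbb E\big[w^{X_g}\mid Z_0=(y_1,\ldots,y_p)\big]=h_g(w)\prod_{i=1}^pF_{g,i}(w)^{y_i}$$
with entire pgfs $h_g$ and $F_{g,i}$. Here $F_{0,1}(w)=w$ and $F_{g,1}=\prod_{j\le\min(p,g)}f_j(F_{g-j,1})$. Choose $j$ with $f_j$ non-constant, and let $g$ be a multiple of $j$. Then $F_{g,1}$ is non-constant, so it maps $[1,\infty)$ onto itself. Given $z\ge1$, choose $w\ge1$ with $F_{g,1}(w)=z$.

Both $m$ and $P(x)$ are carried by the states $(y,x_1,\ldots,x_{p-1})$, so we regard them as measures in $y$. Multiply the assumed inequality by $w$ raised to the first coordinate, and sum over all states. The sums converge absolutely because $|m|\le\delta_0P(x)$. Cancelling the common positive factor leaves
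$$\Big|\sum_ym(y)z^y\Big|\le\delta_g\sum_yP(x,y)z^y.$$
Letting $g\to\infty$ shows that the entire function $\sum_ym(y)z^y$ vanishes on $[1,\infty)$. Hence $m=0$. ∎

**Proof of Theorem 4.3.** (i) Let $\lambda$ be an eigenvalue of smallest modulus. Then $|\lambda|<1$. A non-zero real or imaginary part $m$ of a left eigenvector satisfies $|mP^g|\le C|\lambda|^g$. The entries of $P^{g+1}$ are bounded below, so $\gamma^\ast\le|\lambda|$. Conversely, (4.1) with $\theta<|\lambda|$ gives $m=(mP^g)P^{-g}\to0$.

The BAR(1) kernel maps $x^j$ to $\rho^jx^j$ plus terms of lower degree. Its eigenvalues are therefore $1,\rho,\ldots,\rho^n$.

(ii) Let $m$ have the generating function $(z-1)^k$. Its support is finite, so $|m|\le C\varphi=CP(0)$. Thinning with probability $\rho^g$ multiplies $m$ by $\rho^{kg}$, so $mP^g=\rho^{kg}\,m*P^g(0)$.

Let $L=\sup_{y\ge1}\varphi(y-1)/\varphi(y)$. For $g\ge1$, the distribution $P^g(0)$ has $\varphi$ as a convolution factor, so $P^g(0,y-1)\le LP^g(0,y)$. Therefore
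$$|mP^g|\le\rho^{kg}(1+L)^kP^g(0)\le\rho^{kg}(1+L)^kP^{g+1}(0)/\varphi(0).$$
Thus $\gamma^\ast\le\rho^k$ for every $k$.

(iii) This follows from Lemma A.1. ∎

**Proof of Theorem 4.4.** Use a common order $p$, adding factors $f_j\equiv1$ if necessary, and a common level $\gamma$. Call a time $t$ *complete* if $O_t=\cdots=O_{t-p+1}=1$. Shift time so that the record starts at $1-p$.

Given the counts, time $0$ is complete with probability at least $(1-\gamma)^p$. So the two chains $(Z_t)$ and $(Z_t')$ have the same state space. Conditionally on $0$ being complete and $Z_0=x$, define two probabilities:

- $Q_g(x,y)$, that the next complete time is $g$ and $Z_g=y$;
- $\alpha_g(x,y)$, that none of $1,\ldots,g$ is complete and $Z_g=y$.

Then $Q$ is determined by the observed law, and so are its renewal matrices $U_g$.

When $0$ is complete, the rules $\psi_1,\psi_2,\ldots$ are functions of $Z_0$ and of the later history. Restart these rules at every complete time. For this mechanism, $U_g(x,y)$ is the probability that $g$ is complete and $Z_g=y$.

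Now repeat the proof of Lemma 3.1, with the second copy declared complete at time $1$. A run of $p$ consecutive values $V_t>\gamma$ ends at a time that is complete for both copies. There is no such run among $V_1,\ldots,V_g$ with probability at most $C\theta^g$, where $\theta=(1-(1-\gamma)^p)^{1/p}<1$. Hence Lemma 3.1 (ii) holds, and
$$(1-\gamma)^pP^g\le U_g\le P^g,\qquad\alpha_g\le C\theta^gP^g,\qquad|U_{g+1}-PU_g|\le C\theta^gP^{g+1}.$$
The same holds for $P'$. As in (A.1), $m=P'(x)-P(x)$ satisfies $|mP^g|\le C(g+1)\theta^gP^{g+1}(x)$. Lemma A.1 gives $P'=P$, and irreducibility gives equal stationary laws. ∎

### A.3 Hiding a perturbation

Let $P'=P+\Delta$ be stochastic, with $|\Delta|\le\varepsilon P$. Take $\gamma_g\in(0,\gamma]$, and put $c_0=1$ and $c_g=\gamma_1\cdots\gamma_g$. The *baseline mechanism* ignores the counts. If the last observation was $g$ steps ago, it deletes with probability $\gamma_g$. Under $P$, its gap kernel is $Q_g=(c_{g-1}-c_g)P^g$.

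Write $\odot$ for the entrywise product. Define $D_g$, with $D_g=0$ where $P^g=0$, by
$$c_{g-1}\,D_g\odot P^g=\sum_{n=0}^{g-1}c_{g-1-n}\,P^{g-1-n}\Delta P'^{\,n}. \tag{A.2}$$
Let $\alpha'_0=I$ and $\alpha'_g=\alpha'_{g-1}P'-Q_g$. Induction gives
$$\alpha'_{g-1}P'=c_{g-1}(1+D_g)\odot P^g,\qquad\alpha'_g=c_{g-1}(\gamma_g+D_g)\odot P^g. \tag{A.3}$$
Consequently, $0\le\alpha'_g\le\gamma\,\alpha'_{g-1}P'$ at every entry where $|D_g|\le\min\{\gamma_g,\gamma-\gamma_g\}$.

**Proof of Theorem 4.2 (ii).** Choose $\theta<\gamma_0$, $x_0$ and $m$ as in (4.1). Summing (4.1) over the states and letting $g\to\infty$ shows that $m$ has total mass zero.

Let $\Delta$ have row $x_0$ equal to $\delta m$ and all other rows zero. Then $|\Delta P^g|\le\varepsilon\theta^gP^{g+1}$ with $\varepsilon=C\delta$. For small $\delta>0$, the matrix $P'$ is stochastic and irreducible. Expanding $(P+\Delta)^n$ into words gives
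$$|\Delta P'^{\,n}|\le\varepsilon(\theta+\varepsilon)^nP^{n+1}.$$
With $\gamma_g\equiv\gamma_0$, we get $|D_g|\le\varepsilon\sum_n((\theta+\varepsilon)/\gamma_0)^n$, which tends to zero with $\delta$. So $Q$ is admissible for $P'$ when $\delta$ is small.

Run $P'$ with the renewal mechanism of Appendix A.1. The triple consisting of the latest observed value, its age $g\ge0$ and the current count is a Markov chain. The measure $(1-\gamma_0)\pi(x)\alpha'_g(x,y)$ is invariant for this chain, because $\pi\sum_gQ_g=\pi$. It is a probability measure, because $\alpha'_g$ has row sums $\gamma_0^g$. Starting from it gives a stationary process satisfying (A) and (B).

The probability that the latest observation at time $0$ is $x$ with age $g$, and that the next one is $y$ at time $j$, equals $(1-\gamma_0)\pi(x)Q_{g+j}(x,y)$. All later gaps follow $Q$. The same description holds for $P$ with independent deletions, so the observed laws agree. Finally, $\pi P'=\pi+\delta\pi(x_0)m\ne\pi$, so $\pi'\ne\pi$. ∎

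### A.4 Consistency

For each $t\le T-J$ with $Y_t=x$, consider the conditional law, given $\mathcal F_t$, of the next gap length and the next observed value. Let $\bar Q(x)$ be the average of these laws. If $N_x=0$, put $\bar Q_1(x)=P(x)$ and $\bar Q_g(x)=0$ for $g>1$. By convexity, the random kernel $\bar Q$ is admissible for $P$. So Lemma 3.1 applies to its renewal matrices $\bar U_g$. Put
$$\mathrm{err}(x)=\sum_{g\le J}\|\hat Q_g(x)-\bar Q_g(x)\|\le2,\qquad\eta=\sum_x\pi(x)\,\mathrm{err}(x).$$

In $\mathcal C$, we have $h(z)\le Be^{Bz}$ for $z\ge0$ and $h(1)=1$. Hence $\log h(1+s)\le Cs$ for $s\ge0$, and (2.1) gives
$$\Pi(s)\le e^{Cs}\qquad(s\ge0). \tag{A.4}$$

**Lemma A.2.** *Both $\mathbb E\eta$ and $\mathbb E\|((1-\gamma)\pi-\hat\nu)_+\|$ tend to zero. In $\mathcal C$, they are at most $CT^{-1/2}$.*

**Proof.** We have
$$(1-\gamma)\eta\le\sum_x\hat\nu(x)\,\mathrm{err}(x)+2\|((1-\gamma)\pi-\hat\nu)_+\|.$$
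The quantity $N_x(\hat Q_g-\bar Q_g)(x,y)$ is a sum over $t$ of conditionally centred indicators. They are uncorrelated, because each gap has ended when a later one starts. With $b_{gxy}=\gamma^{g-1}\pi(x)P^g(x,y)$, (3.1) gives
$$\mathbb E\big[\hat\nu(x)|\hat Q_g-\bar Q_g|(x,y)\big]\le\min\{2b_{gxy},(b_{gxy}/T')^{1/2}\}.$$

Let $\tilde\pi$ be the empirical distribution of $X_0,\ldots,X_{T-J}$. Counting only the times with $V_t>\gamma$ gives
$$\mathbb E\big((1-\gamma)\pi(x)-\hat\nu(x)\big)_+\le\min\big\{\pi(x),\ \mathbb E|\tilde\pi(x)-\pi(x)|+(\pi(x)/T')^{1/2}\big\}.$$
The ergodic theorem and dominated convergence prove the first claim.

In $\mathcal C$, (A.4) gives $\pi(x)\le C2^{-x}$. Also $b_{gxy}\le\gamma^{g-1}\sqrt{\pi(x)\pi(y)}$. Coupling two copies of (1.1) with the same innovations gives $\|P^g(x)-\pi\|\le2(x+\mu)\rho^g$. Hence $\operatorname{Var}\tilde\pi(x)\le C(1+x)\pi(x)/T$. The square-root bounds are therefore summable, which proves the second claim. ∎

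**Lemma A.3.** *Let $m=\hat P(x)-P(x)$. For $0\le g<J$,*
$$|mP^g|\le C(g+1)\gamma^gP^{g+1}(x)+r_g,\qquad r_g\ge0,\quad\|r_g\|\le C2^g\eta, \tag{A.5}$$
*where $C$ depends only on $\gamma$ and on a lower bound for $\pi(x)$.*

**Proof.** We have
$$\hat U_g-\bar U_g=\sum_{i+l+j=g}\bar U_i(\hat Q_l-\bar Q_l)\hat U_j.$$
Here $\hat U_j$ is sub-stochastic and $\pi\bar U_i\le\pi$. Hence $\|v(\hat U_g-\bar U_g)\|\le cg\eta$ whenever $0\le v\le c\pi$. This applies, with $c=1/\pi(x)$, to the point mass at $x$ and to $P(x)$.

By Lemma 3.1, criterion (4.2) vanishes at $v=P(x)$ if $\hat U$ is replaced by $\bar U$. So $L_x(P(x))\le C\eta$. Removing mass from values that were never observed does not increase $L_x$. Therefore $L_x(\hat P(x))\le C\eta$.

The term $g=0$ of (4.2) now gives $\|(\hat P(x)-P(x)/(1-\gamma))_+\|\le C\eta$. It follows that $\|\hat P(x)(\hat U_g-\bar U_g)\|\le C(g+1)\eta$. The $g$th term and Lemma 3.1 (iii) then give $|m\bar U_g|\le C\gamma^gP^{g+1}(x)$, up to a remainder of norm at most $C2^g\eta$. Summing as in (A.1) proves (A.5). ∎

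**Proof of Theorem 4.5.** Every subsequence has a further subsequence along which $\eta\to0$ almost surely. Along it, (A.5) with $g=0$ makes the vectors $m$ relatively compact in $\ell^1$. Each limit satisfies (A.5) with $r_g=0$ for all $g$, and so it vanishes. This proves the claim for $\hat P(x)$.

By dominated convergence and Lemma A.2, criterion (4.3) tends to zero at $v=\pi$. It is Lipschitz in $v$, and the normalised restriction of $\pi$ to the observed values tends to $\pi$. So the criterion also tends to zero at $\hat\pi$.

Since $\hat\nu\le\tilde\pi$ and $\tilde\pi\to\pi$ in $\ell^1$, we obtain $\|(\hat\pi-\pi/(1-\gamma))_+\|\to0$, and then $\|\hat\pi P-\hat\pi\|\to0$. The same compactness argument applies. Each limit is an invariant probability vector and therefore equals $\pi$. ∎

### A.5 Upper bounds in Theorem 5.1

All estimates in this subsection are uniform over $\mathcal C$.

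#### A.5.1 Logarithmic rates

Let $x\in\{0,1\}$. By Jensen's inequality, $\pi(x)\ge\varphi(x)(1-\rho)^\mu\ge c$. Write $m=\hat P(x)-P(x)$ and $m[z]=\sum_ym(y)z^y$.

The vector $\hat P(x)$ is carried by $[0,\max_tX_t]$. For fixed $R\ge1$, (A.4) gives $R^{\max_tX_t}=O_P(T^{1/4})$. So Lemma A.2 and (A.5) with $g=0$ yield
$$\sum_y|m(y)|R^y=O_P(1). \tag{A.6}$$

Let $z\in[1,2]$ and $w=1+(z-1)\rho^{-g}$. Then $(mP^g)[w]=m[z]\,h_g(w)$, where $h_g$ is the pgf of $P^g(0)$ and $1\le h_g(w)\le e^{Cw}$. The same identity holds with $P(x)$ in place of $m$. Apply (A.5) for $y\le n$, and use $w^y\le2^{-n}(2w)^y$ for $y>n$. Since $1+\rho^g(2w-1)\le4$, this gives
$$|m[z]|\le C(g+1)\gamma^g+C2^g\eta\,w^n+2^{-n}e^{Cw}\sum_y|m(y)|4^y.$$
Fix a small $\varepsilon>0$, and choose
$$g=\Big\lfloor\frac{(1-\varepsilon)\log\log T}{\log(1/\rho_0)}\Big\rfloor,\qquad n=(\log T)^{1-\varepsilon/2}.$$
Then $w\le2(\log T)^{1-\varepsilon}$ and $2^gw^n\le T^{o(1)}$. The last two terms are therefore negligible against every power of $\log T$. Hence
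$$\sup_{z\in[1,2]}|m[z]|=O_P\big((\log T)^{-a(1-2\varepsilon)}\big).$$

Consider the domain $\{|z|<R\}\setminus[1,2]$. For large $R$, the harmonic measure of the slit is at least $1-\varepsilon$ throughout $|z|\le2$. The two-constants theorem (Ransford, 1995, Section 4.3) then gives
$$\sup_{|z|\le2}|m[z]|\le\Big(\sup_{z\in[1,2]}|m[z]|\Big)^{1-\varepsilon}\Big(\sup_{|z|=R}|m[z]|\Big)^{\varepsilon}.$$
By (A.6) and Cauchy's estimate, $\sup_y2^y|m(y)|=O_P((\log T)^{-b})$ for every $b<a$.

Now $\varphi=P(0)$ and $\rho=1-P(1,0)/P(0,0)$. Let $\check\varphi$ and $\check\rho$ be the plug-in estimators, with $\check\varphi$ normalised and $\check\rho$ truncated to $[\rho_0,\rho_1]$. Use the marginal distribution $\check\pi$ of the fitted INAR(1) process. Coupling the series $\sum_j\rho^j\circ\epsilon_j$ gives
$$\|\check\pi-\pi\|\le C\Big(|\check\rho-\rho|+\sum_yy\,|\check\varphi(y)-\varphi(y)|\Big). \tag{A.7}$$
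By (2.1), $\mu_{(k)}$ is a smooth function of $\rho$ and the first $k$ moments of $\varphi$. This proves the upper bounds in (iii). ∎

#### A.5.2 Polynomial rates

Let $k<a$, so that $\gamma<\rho_0^k$. With $H=\lceil\log T/\log(1/\gamma)\rceil$, put
$$\lambda_T=T^{-1/2}\sum_{g=1}^H\big(\sqrt\gamma/\rho_0^k\big)^g.$$
This is of order $T^{-1/2}$ in case (i), and of order $T^{-(1-k/a)}$ in case (ii).

*Step 1: martingale sums.* For $t>t_0$, let $A_t\ge1$ be the time since the last observation before $t$, and let $X_t^-$ be the value of that observation. Both are predictable, and $\mathbb P(A_t=g\mid X)\le\gamma^{g-1}$. By Proposition 2.2 and (A),
$$\xi_{j,t}=e_j(X_t;u)-\rho^je_j(X_{t-1};u)$$
is a martingale difference. For $\omega_t=1$ or $\omega_t=\mathbb 1\{X_t^-\ge K\}$, and $j\le k$, define
$$M_j(r)=\sum_{t_0<t\le t_N}\omega_t\,r^{-jA_t}\xi_{j,t}.$$
We claim that
$$\sup_{r\in[\rho_0,\rho_1]}|M_j(r)|=O_P(T\lambda_T). \tag{A.8}$$
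By (3.1), extending the sum to $t\le T$ adds terms whose expected absolute sum is at most $C\sum_{t\le T}\sum_g\rho_0^{-kg}\gamma^{g+T-t}=O(1)$. For fixed $l$, all $A_t$ are at most $H+l$, except with probability at most $\gamma^l$. The extended sum is then bounded by
$$\sum_{g\le H+l}\rho_0^{-kg}\Big|\sum_{t_0<t\le T}\omega_t\mathbb 1\{A_t=g\}\xi_{j,t}\Big|.$$
The inner sum has second moment at most $CT\gamma^g$. This proves (A.8).

*Step 2: estimation of $\rho$.* The weight $\omega_t$ is constant on each block $(t_{i-1},t_i]$. Let
$$W(r)=\sum_i\omega_{t_i}\sum_{g=0}^{G_i-1}r^{-g},\qquad\bar X(r)=\frac1{W(r)}\sum_i\omega_{t_i}\sum_{g=0}^{G_i-1}r^{-g}X_{t_{i-1}+g}.$$
Telescoping within the blocks shows that, for any trial value $v$ of $u_1=-\mu$,
$$r\sum_i\omega_{t_i}\Psi_{1,i}(r,v)=rM_1(r)+W(r)\big\{(\rho-r)(\bar X(r)-\mu)+(1-r)(v+\mu)\big\}. \tag{A.9}$$
We use the subscripts "all" and $K$ for the two choices of $\omega$.

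Let $n_K$ count the blocks that start at a value of at least $K$. Every time with $V_t>\gamma$ and $\epsilon_t\ge K$ gives such an observed value. So $W(r)\ge n_K\ge cT$ with probability tending to one. Also $N\ge(1-\gamma)T-o_P(T)$.

Put $\chi_{t,g}=\mathbb 1\{V_{t+1},\ldots,V_{t+g}\le\gamma\}$, with $\chi_{t,0}=1$. Uniformly in $r$,
$$\begin{aligned}W_K(r)&\le\sum_{g\ge0}\rho_0^{-g}\sum_{t\le T}O_t\mathbb 1\{X_t\ge K\}\chi_{t,g}=w_0n_K+o_P(T),\\ W_{\rm all}(r)\bar X_{\rm all}(r)&\le\sum_{g\ge0}\rho_0^{-g}\sum_{t\le T}\chi_{t,g}X_{t+g}=w_0\mu T+o_P(T).\end{aligned}$$
To justify the equalities, replace $\chi_{t,g}$ by $\gamma^g$ in the first line, and $\chi_{t,g}X_{t+g}$ by $\gamma^g\mu$ in the second. For each $g$, the error in the inner sum has second moment $O((g+1)T)$ and first absolute moment $O(\gamma^gT)$. Dominated convergence applies because $\gamma<\rho_0$.

Since $W_K\bar X_K\ge Kn_K$ and $W_{\rm all}\ge N$, the choice of $K$ gives, with probability tending to one,
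$$\inf_r\big\{\bar X_K(r)-\bar X_{\rm all}(r)\big\}\ge1. \tag{A.10}$$
By (A.8) and (A.9), uniformly in $r$,
$$\hat u_1(r)-\tilde u_1(r)=\frac{\rho-r}{1-r}\big\{\bar X_K(r)-\bar X_{\rm all}(r)\big\}+O_P(\lambda_T). \tag{A.11}$$
Comparing $r=\hat\rho$ with $r=\rho$ gives $\hat\rho-\rho=O_P(\lambda_T)$.

*Step 3: estimation of the moments.* Telescoping gives $\sum_i\Psi_{j,i}(\rho,u)=M_j(\rho)$ with $\omega\equiv1$. By (3.1), the derivative of $\sum_i\Psi_{j,i}(r,u)$ in $r$ is $O_P(T)$, uniformly on $[\rho_0,\rho_1]$. So $\sum_i\Psi_{j,i}(\hat\rho,u)=O_P(T\lambda_T)$.

The triangular system for $\hat u$ has entries of order $O_P(T)$, and its diagonal entries are at least $N(1/\rho_1-1)$. Hence $\hat u-u=O_P(\lambda_T)$. The same rate holds for $\hat\mu_{(k)}$, which is a polynomial in $\hat u$. ∎

### A.6 Lower bounds in Theorem 5.1

#### A.6.1 The two hypotheses

Take $\rho=\rho_0$, $\varphi=\mathrm{Poi}(1)$ and $\varphi'=\varphi+\delta m$, where $m$ has the generating function $(z-1)^k$. For small $\delta>0$, both innovation distributions are allowed in $\mathcal C$. Moreover, $|\varphi'-\varphi|\le\varepsilon\varphi$ with $\varepsilon=C\delta$, so $\Delta=P'-P$ satisfies $|\Delta|\le\varepsilon P$. By (2.1),
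$$\Pi'(s)/\Pi(s)=\prod_{j\ge0}\big(1+\delta(\rho^js)^ke^{-\rho^js}\big).$$
The first $k-1$ factorial moments therefore agree, and the $k$th differ by $\delta k!/(1-\rho^k)$. Setting $s=-1$ gives $|\pi'(0)-\pi(0)|\ge c\delta$. By (A.7), $\|\pi'-\pi\|\le C\delta$.

By Le Cam's two-point argument, it suffices to find mechanisms for which the two laws of the data are within total variation distance $1/2$, with $\delta$ of the claimed order.

For (i), delete nothing and take $\delta=\delta_0T^{-1/2}$ with $\delta_0$ small. The claim follows because the $\chi^2$-divergence of $\varphi'$ from $\varphi$ is at most $\varepsilon^2$.

#### A.6.2 Approximate hiding

Let $H=\lceil\log(16T)/\log(1/\gamma)\rceil$ and $0<\sigma_g\le\gamma/2$. Under $P$, use the baseline mechanism of Appendix A.3, with $\gamma_g=\gamma-\sigma_g$ for $g\le H$ and $\gamma_g=\gamma$ for $g>H$.

Under $P'$, suppose that $x$ was last observed $g$ steps ago and that the current value is $y$. Delete with probability $\psi_g(x,y)$, where
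$$\psi_g=\frac{\gamma_g+D_g}{1+D_g}\quad\text{if } g\le H\text{ and }|D_g|\le\sigma_g,\qquad\psi_g=0\quad\text{otherwise}.$$
This mechanism satisfies (B). Let $Q'$ be its gap kernel.

**Lemma A.4.** *For $q\ge1$, the total variation distance between $Q(x)$ and $Q'(x)$ is at most*
$$\gamma^H+4\sum_{g\le H}\gamma^{g-1}\sum_yP^g(x,y)\,|D_g(x,y)/\sigma_g|^q. \tag{A.12}$$

**Proof.** Let $E_g$ be the actual hidden mass under this mechanism, minus the matrix $\alpha'_g$ from (A.3). Let $R_g$ equal $\alpha'_g$ where $|D_g|>\sigma_g$, and zero elsewhere. Then $E_0=0$ and, for $g\le H$,
$$E_g=(E_{g-1}P')\odot\psi_g-R_g,\qquad Q'_g-Q_g=(E_{g-1}P')\odot(1-\psi_g)+R_g.$$
Thus
$$\|E_g(x)\|+\|Q'_g(x)-Q_g(x)\|\le\|E_{g-1}(x)\|+2\|R_g(x)\|.$$
Sum this over $g\le H$. By (A.3), $|R_g|\le2\gamma^{g-1}|D_g/\sigma_g|^q\odot P^g$. Finally, the total variation distance equals $\sum_g\|(Q_g(x)-Q'_g(x))_+\|$, and $Q(x)$ gives mass at most $\gamma^H$ to $g>H$. ∎

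Set $O_0=1$ in both models. The data involve at most $T$ gaps, which can be coupled one after another. Suppose that (A.12) is at most $2\gamma^H$ for all $x$. Then the total variation distance between the two laws of the data is at most $C\delta+1/8$, which suffices.

It remains to bound $D_g$. Given $X_0=x$, the count $X_g$ under $P$ is the sum of a $\mathrm{Bin}(x,\rho^g)$ variable and an independent $\Xi\sim\mathrm{Poi}(\ell)$, where $\ell=\sum_{i<g}\rho^i$. Put
$$\Lambda_g(x,y)=\mathbb E[(1+\Xi)^k\mid X_0=x,X_g=y]\ge1.$$
We claim that, for $0\le n<g$,
$$|P^{g-1-n}\Delta P'^{\,n}|\le C\delta(1+\varepsilon)^n\min\{1,\rho^{kn}\Lambda_g\}\odot P^g. \tag{A.13}$$
The bound with $1$ follows from $|\Delta|\le\varepsilon P$, and it settles the case $n=0$.

For $n\ge1$, row $x$ of $P^{g-1-n}\Delta P'^{\,n}$ is the convolution of $\mathrm{Bin}(x,\rho^g)$, of $\delta\rho^{kn}m$, and of the other $g-1$ thinned innovation distributions. The convolution of the latter is at most $(1+\varepsilon)^n\mathrm{Poi}(\ell')$, where $\ell'=\ell-\rho^n\ge1$. Moreover,
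$$(|m|*\mathrm{Poi}(\ell'))(i)\le(1+i)^k\,\mathrm{Poi}(\ell')(i)\le e\,(1+i)^k\,\mathrm{Poi}(\ell)(i).$$
This proves (A.13). By Jensen's inequality and the exponential moments of $\Xi$, uniformly in $x$ and $g$,
$$\sum_yP^g(x,y)\Lambda_g(x,y)^q\le(Cq)^{kq}\qquad(q\ge1). \tag{A.14}$$

#### A.6.3 Choice of the perturbation

*Case (ii).* Here $\theta=\gamma/\rho^k<1$. Choose
$$\sigma_g=\tfrac\gamma2\,\theta^{(H-g)/2},\qquad\delta=\delta_0\theta^H\asymp T^{-(1-k/a)}.$$
The sum of the $\sigma_g$ is bounded, so $c_{g-1-n}/c_{g-1}\le C\gamma^{-n}$. Also $(1+\varepsilon)^H$ is bounded. By (A.2) and (A.13), $|D_g|\le C\delta_0\theta^{H-g}\Lambda_g$ for $g\le H$.

Fix $q\ge1$ with $\theta^{q/2}\le\gamma/2$. By (A.14), the second term in (A.12) is at most
$$C\delta_0^q\sum_{g\le H}\gamma^g(\gamma/2)^{H-g}.$$
This is at most $\gamma^H$ if $\delta_0$ is small.

*Case (iii).* For the claim about $\pi$, pick any integer $k>a$. It suffices to treat $a<b<k$, and then $\rho^b<\gamma$. Choose a constant $\sigma_g=\sigma\le\gamma/2$ with $\rho^b<\gamma-\sigma$. Using $\min\{1,v\}\le v^{b/k}$ in (A.13), we get, for small $\delta$,
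$$|D_g|\le C\delta\Lambda_g^{b/k}\sum_{n\ge0}\Big(\frac{(1+\varepsilon)\rho^b}{\gamma-\sigma}\Big)^n\le C\delta\Lambda_g^{b/k}.$$
Take $q=2\log T$ and $\delta=\delta_0(\log T)^{-b}$. By (A.14), the inner sum in (A.12) is at most $(C\delta q^b)^q$. For small $\delta_0$, this is at most $e^{-q}=T^{-2}$. Hence (A.12) is at most $2\gamma^H$ for large $T$. ∎

### A.7 Dispersion and skewness indices

**Proof of Theorem 6.1.** Extend the process to $t\in\mathbb Z$. Conditions (A) and (B) carry over to the infinite past by martingale convergence. The vectors
$$\zeta_t=\big(\mathbb 1\{X_t^-\ge K\}\rho^{-A_t}\xi_{1,t},\ \rho^{-A_t}\xi_{1,t},\ \ldots,\ \rho^{-kA_t}\xi_{k,t}\big)^\top$$
are stationary ergodic martingale differences. They are square integrable by (3.1), since $\gamma<\rho^{2k}$. Telescoping gives $\sum_i\Psi_i(\vartheta)=\sum_{t=1}^T\zeta_t+O_P(1)$. The central limit theorem for such sequences (Billingsley, 1961) yields
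$$T^{-1/2}\sum_i\Psi_i(\vartheta)\xrightarrow{\ d\ }\mathcal N(0,\Sigma),\qquad\Sigma=\mathbb E[\zeta_t\zeta_t^\top].$$

Given the past, $X_t$ has full support, and $\xi_{j,t}$ is a polynomial of exact degree $j$ in $X_t$. Also $0<\mathbb P(X_t^-\ge K)<1$. So no non-trivial linear combination of the components of $\zeta_t$ vanishes almost surely, and $\Sigma$ is nonsingular.

By (3.1) and $\gamma<\rho_0^{2k}$, the functions $\partial\Psi_i/\partial\vartheta$ and $\Psi_i\Psi_i^\top$ have integrable envelopes near $\vartheta$. Their averages therefore converge uniformly there, by the ergodic theorem. Since $\hat\vartheta$ is consistent by Appendix A.5.2, both $\hat\Gamma$ and $\hat\Sigma$ converge.

The limit of $\hat\Sigma$ is $\Sigma$. Indeed, for $s<t$, the event that $s$ and $t$ lie in the same block is $\mathcal F_{t-1}$-measurable. So the cross products $\zeta_s\zeta_t^\top$ within a block have mean zero.

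Next we show that $\Gamma$ is nonsingular. Equations $j=2,\ldots,k$ are triangular in $u_2,\ldots,u_k$, with positive diagonal. Equations $j=0,1$ involve only $(r,u_1)$. In (A.9), the ergodic theorem gives $T^{-1}\partial_rM_1(\rho)\to0$. Up to a non-zero constant and a term $o_P(1)$, the determinant of the remaining $2\times2$ block is therefore
$$T^{-2}\,W_K(\rho)\,W_{\rm all}(\rho)\,\{\bar X_K(\rho)-\bar X_{\rm all}(\rho)\}.$$
This is bounded away from zero by (A.10).

Finally, by (A.11), the continuous function $\hat u_1-\tilde u_1$ changes sign on $[\rho_0,\rho_1]$ with probability tending to one. On this event, $\hat\vartheta$ solves $\sum_i\Psi_i=0$ exactly. A Taylor expansion gives its limit distribution. The claims for the indices follow from the delta method, since their derivatives in $u_2$ and $u_3$, respectively, are non-zero. ∎

**Proof of Corollary 6.2.** Here the $e_j$ are the Charlier polynomials, with $\mathbb E[e_i(X_t)e_j(X_t)]=j!\mu^j\mathbb 1\{i=j\}$. Parametrise the fitted version of $\Pi(s)$, up to order $k$, as $\Pi(s)(1+\sum_{j\ge1}\beta_js^j/j!)$.

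At $\beta=0$, we have $\partial e_j/\partial\beta_i=-\binom ji e_{j-i}$, which has mean zero unless $i=j$. By independence of $(X_t)$ and $(O_t)$, the derivative of equation $j\ge1$ in $r$ has mean zero as well. Hence
$$\hat\beta_j=\frac{\sum_t\rho^{-jA_t}\xi_{j,t}}{T\tau\,\mathbb E[\rho^{-jG}-1]}+o_P(T^{-1/2}).$$
We have $\mathbb E[\xi_{i,t}\xi_{j,t}]=j!\mu^j(1-\rho^{2j})\mathbb 1\{i=j\}$. Since $\mathbb P(A_t=g)=\tau\,\mathbb P(G\ge g)$,
$$\mathbb E[\rho^{-2jA_t}]=\frac{\tau\,\mathbb E[\rho^{-2jG}-1]}{1-\rho^{2j}}.$$
So the $\hat\beta_j$ are asymptotically independent, with variances $j!\mu^j\tilde\kappa(j)/T$. To first order,
$$\hat I^{\mathrm{Poi}}-1=\frac{\hat\beta_2}{\mu},\qquad\hat I_{\mathrm{Skew}}-1=\frac{2\hat\beta_2}{\mu^2}+\frac{\hat\beta_3}{\mu^3},$$
and the stated variances follow. ∎
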